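# Minimax entropy production for finite-dimensional quantum processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yousef, Ansbacher and Wolpert showed that the smallest worst-case mismatch cost of a classical stochastic map is its maximum equivocation, which adds over independent gates. We extend their theorem to all finite-dimensional quantum channels with classical, quantum or hybrid inputs. For one gate, the minimax cost is the largest loss of Holevo information. It is no longer additive: entanglement between gates can raise it by a factor of up to two, and two is the best constant. The limiting cost per gate for many identical gates nevertheless has a single-letter formula, given by a concave maximization. For fully quantum inputs we also determine the term of order $\sqrt n$ in the cost of $n$ gates. Finally, suppose the input and output spaces coincide. Then the same formula gives the least worst-case total entropy production per gate, asymptotically, among devices made of a unitary and a thermal bath whose Wasserstein error per gate vanishes.

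---

*Introduction—* Suppose that a process acts on a finite-dimensional system through a quantum channel $G$. Its expected entropy production (EP) on the initial state $\rho$ has the form

$$
C_f(\rho)=\Delta(\rho)+\operatorname{tr}f\rho,\qquad \Delta(\rho):=S(G\rho)-S(\rho). \tag{1}
$$

Here $S$ is the von Neumann entropy in nats, and the Hermitian operator $f$ describes the entropy flow to the surroundings. The task fixes $G$, the hardware fixes $f$, and the user supplies $\rho$ afterwards. How much dissipation can a user force on the best hardware?

Yousef, Ansbacher and Wolpert [1] answered this question for classical stochastic maps. They proved that the minimax mismatch cost is

$$
F_G^*=\max_p H_p(X|Y), \tag{2}
$$

where $X$ is the input and $Y$ the output, and deduced that it is additive over product maps.

Mismatch cost [2] is also available for quantum processes [3,4]. Kolchinsky and Wolpert proposed a minimax quantity of this kind as a measure of the logical irreversibility of a channel, and showed that it bounds worst-case EP from below [4, Sec. VI]. We are not aware of an earlier evaluation for many quantum gates, or of a matching construction. Work on universal implementations of channels [5,6] optimizes work cost, which is a different objective.

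This Letter extends Eq. (2) first to one quantum gate and then to many gates with arbitrarily entangled inputs. The main formula is Eq. (9). We then find its leading finite-size correction for fully quantum inputs. Last, for channels from a system to itself, we construct devices that attain it with vanishing error per gate. Proofs are in the Supplemental Material.

*Mismatch cost—* To treat classical and quantum inputs together, write the input space as $A=\bigoplus_x A_x$, with $d=\dim A$. Let $\mathcal D$ be the set of block-diagonal states $\rho=\bigoplus_x p_x\rho_x$, and let $\mathcal D^\circ$ be its full-rank members. The input is *classical* if every sector $A_x$ is one-dimensional, and *fully quantum* if there is only one sector. The sectors of a composite system are the tensor products of the sectors of its parts.

Without changing $G$ on $\mathcal D$, we assume that it first removes coherence between sectors. Fix a Stinespring isometry $V:A\to B\otimes E$. We write $\rho_B=G\rho$ and $\rho_E$ for the marginals of $V\rho V^\dagger$. Logarithms of operators are taken on their supports.

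For a *prior* $\sigma\in\mathcal D^\circ$, the mismatch cost is

$$
\mathrm{MMC}(\rho,\sigma)=D(\rho\|\sigma)-D(G\rho\|G\sigma)=C_{f_\sigma}(\rho),
\qquad f_\sigma:=-\log\sigma+G^\dagger(\log G\sigma). \tag{3}
$$

As in Ref. [1], set

$$
F_G(\sigma)=\max_{\rho\in\mathcal D}\mathrm{MMC}(\rho,\sigma),\qquad
F_G^*=\inf_{\sigma\in\mathcal D^\circ}F_G(\sigma). \tag{4}
$$

Call a block-diagonal $f$ *admissible* if it obeys the second law, $C_f\ge0$ on $\mathcal D$. Every $f_\sigma$ is admissible by data processing.

For a finite ensemble $\mathcal E=\{\pi_i,\rho_i\}$ in $\mathcal D$ with mean $\tau$, define

$$
L(\mathcal E)=\sum_i\pi_i\Delta(\rho_i)-\Delta(\tau). \tag{5}
$$

This is the Holevo information destroyed by $G$, known as the entropic disturbance [7]. It is nonnegative, so $\Delta$ is convex. The linear term in Eq. (1) cancels in such a difference, so every admissible $f$ satisfies

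$$
L(\mathcal E)=\sum_i\pi_iC_f(\rho_i)-C_f(\tau)\le\sum_i\pi_iC_f(\rho_i)\le\max_\rho C_f(\rho). \tag{6}
$$

*Erasure channels—* One example shows what is new in the quantum problem. Let $G$ replace a fully quantum input by a flag with probability $p$, and transmit it otherwise. Then $\mathrm{MMC}(\rho,\sigma)=pD(\rho\|\sigma)$, so $F_G^*=p\log d$.

Now feed two such gates a uniformly random member of a maximally entangled basis. Erasing either half destroys all $2\log d$ nats of the label. Equation (6) gives

$$
F^*_{G\otimes G}\ge[1-(1-p)^2]\,2\log d=(2-p)\,2F_G^*. \tag{7}
$$

Additivity therefore fails, even when the prior may be entangled.

*General channels—* The single-gate problem is solved in Sec. SI.

**Theorem 1.** *For every finite-dimensional channel,*

$$
F_G^*=\min_{f\ \mathrm{admissible}}\ \max_{\rho\in\mathcal D}C_f(\rho)=\max_{\mathcal E}L(\mathcal E). \tag{8}
$$

*A full-rank minimax prior exists. For every prior some worst-case input is pure, and some maximizing ensemble consists of pure states.*

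For a classical map the pure states are point masses and $L=H(X)-I(X;Y)$, which recovers Eq. (2). The duality in Eq. (8) is of the same type as the redundancy–capacity theorem [8].

*Many gates—* By Eq. (7), the cost of $n$ gates involves ensembles of entangled states on $A^{\otimes n}$. Its growth rate can still be computed from one gate. For $\rho=\bigoplus_xp_x\rho_x$ put $S(B|X)=\sum_xp_xS((\rho_x)_B)$, define $S(E|X)$ and $S(A|X)$ likewise, and let

$$
I(X;B)=S(\rho_B)-S(B|X),\qquad I_c(\rho)=S(B|X)-S(E|X).
$$

Thus $I_c$ is the coherent information averaged over sectors. With $z_+=\max(z,0)$, define

$$
F_G^\infty:=\max_{\rho\in\mathcal D}\big\{S(\rho)-I(X;B)-[I_c(\rho)]_+\big\}. \tag{9}
$$

The objective is concave. Section SIII gives the equivalent form

$$
F^\infty_G=\min_{0\le\lambda\le1}\Gamma_G(\lambda),\qquad
\Gamma_G(\lambda)=\max_{\rho\in\mathcal D}h_\lambda(\rho),\qquad
h_\lambda(\rho)=S(\rho)-I(X;B)-\lambda I_c(\rho). \tag{10}
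$$

**Theorem 2.** *(a) For every finite-dimensional channel there is a prior $\sigma\in\mathcal D^\circ$ such that*

$$
nF_G^\infty-O(\sqrt n)\le F^*_{G^{\otimes n}}\le F_{G^{\otimes n}}(\sigma^{\otimes n})\le nF_G^\infty. \tag{11}
$$

*(b) For any finite-dimensional channels $G_1,\dots,G_n$,*

$$
\sum_iF^*_{G_i}\le F^*_{G_1\otimes\cdots\otimes G_n}\le2\sum_iF^*_{G_i}. \tag{12}
$$

*The constant $2$ cannot be lowered, even for two identical channels.*

Equation (9) subtracts from the input entropy both the classical and the quantum information that reach the output. For classical inputs $I_c=0$, and Eq. (2) reappears.

For fully quantum inputs $I(X;B)=0$. Then $F_G^\infty$ equals $\log d$, the cost of a complete reset, exactly when $I_c(\mathbb 1/d)\le0$. For the erasure channel, $F_G^\infty=\min(1,2p)\log d$.

The lower bound in part (a) is a quantitative use of the asymptotic entanglement of assistance found by Smolin, Verstraete and Winter [9]. Part (b) uses an inequality of Buscemi, Gour and Kim [10].

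*Finite-size correction—* For classical inputs the cost of $n$ gates is exactly $nF_G^\infty$. For fully quantum inputs there can be a term of order $\sqrt n$, which we determine for every channel.

In that case $\Gamma_G$ either has a unique minimizer on $[0,1]$ or is constant (Sec. SIV). Let $\lambda$ be the minimizer, with $\lambda=1/2$ in the constant case. If $0<\lambda<1$, then $h_\lambda$ has a unique maximizer $\sigma$, and we define

$$
Z=\mathbb 1\otimes\log\sigma_E-\log\sigma_B\otimes\mathbb 1,\qquad
v=\operatorname{tr}\sigma\big[V^\dagger Z^2V-(V^\dagger ZV)^2\big]\ge0. \tag{13}
$$

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

**Theorem 3.** *Let $G$ be a finite-dimensional channel with fully quantum input. If $0<\lambda<1$, then*

$$
F^*_{G^{\otimes n}}=nF_G^\infty-\sqrt{nv}\;\varphi\big(\Phi^{-1}(\lambda)\big)+o(\sqrt n). \tag{14}
$$

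*If $\lambda\in\{0,1\}$, then $F^*_{G^{\otimes n}}=nF_G^\infty-o(\sqrt n)$.*

For example, the erasure channel with $p=1/2$ has $\lambda=1/2$ and $v=\log^2d$. Its $n$-gate cost is $[n-\sqrt{n/(2\pi)}+o(\sqrt n)]\log d$.

Square-root corrections are known for the entanglement of particular random states when two entropies compete [11,12]. Equation (14) concerns the optimum over all ensembles and all priors. In particular, $v$ omits the fluctuations of $V^\dagger ZV$, because the user can suppress them by correlating the inputs.

*Physical implementation—* By Theorem 1, $F_G^*$ bounds the worst-case EP of every implementation from below. Attainability is a separate question, since an exact quantum gate generally cannot be made reversible on a prescribed prior [13]. This obstruction disappears for many gates with small error per gate.

Take $B=A$. A *device* consists of a finite-dimensional bath in a Gibbs state $\gamma$ at unit temperature, and an arbitrary unitary $U$ on $A^{\otimes n}$ and the bath [14]. If it induces the channel $\tilde G$ and raises the mean bath energy by $Q(\rho)$, its total EP is

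$$
\Sigma(\rho)=S(\tilde G\rho)-S(\rho)+Q(\rho)
=D\big(U(\rho\otimes\gamma)U^\dagger\,\big\|\,\tilde G\rho\otimes\gamma\big)\ge0. \tag{15}
$$

Its *error per gate* is $\delta_n=\max_\rho\|\tilde G\rho-G^{\otimes n}\rho\|_{W_1}/n$, where $\rho$ ranges over all block-diagonal $n$-gate inputs. The quantum Wasserstein norm [15] is

$$
\|Y\|_{W_1}=\tfrac12\min\Big\{\sum_i\|Y_i\|_1:\ Y=\sum_{i=1}^nY_i,\ \ Y_i=Y_i^\dagger,\ \ \operatorname{tr}_iY_i=0\Big\}.
$$

For classical outputs, $\delta_n$ is the worst-case expected fraction of wrong symbols under the best coupling.

**Theorem 4.** *Let $G$ map a finite-dimensional system to itself. Every sequence of devices with $\delta_n\to0$ has $\liminf_n\frac1n\max_\rho\Sigma(\rho)\ge F_G^\infty$. There are devices with*

$$
\delta_n=O(n^{-1/2}),\qquad \max_\rho\Sigma(\rho)\le nF_G^\infty+O(\sqrt n\log n). \tag{16}
$$

The device in Sec. SV weakly measures how much heat is needed and then releases that amount. Estimating the cost first, at the price of some dephasing, is also the idea behind Faist's variable-work protocol [6], which is work-optimal for time-covariant channels on i.i.d. inputs.

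*Discussion—* Maximum equivocation is the classical case of Eq. (9). The remaining term, the positive part of the coherent information, accounts for quantum data that survive the gate. Entanglement at most doubles the minimax cost, and a product prior remains optimal to leading order.

Two questions are left open. We have not determined the $\sqrt n$ term for general hybrid inputs. We also have not determined the minimax total EP of devices that must be accurate in diamond norm on all $n$ gates at once. For those devices, Eq. (9) is only shown to be an asymptotic lower bound per gate.

---

# Supplemental Material

Throughout, $F_n=F^*_{G^{\otimes n}}$, and $d_B,d_E$ are the dimensions of $B,E$. For an observable $O$, the symbol $\langle O\rangle_\rho$ denotes its mean in $\rho$. When $\rho$ is an input and $O$ acts on the outputs, the Stinespring isometry is applied first. A condition in braces, such as $\{O\le s\}$, denotes a spectral projector. Implied constants may depend on $G$ but not on $n$.

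## SI. The minimax prior for one gate

We first show how to turn a concave bound into a full-rank prior.

**Lemma 1.** *Let $g:\mathcal D\to\mathbb R$ be concave, with $g\le\Delta+c$ for a constant $c$. Then some $\sigma\in\mathcal D^\circ$ satisfies $g(\rho)+\operatorname{tr}f_\sigma\rho\le c$ for all $\rho\in\mathcal D$.*

*Proof.* If a finite concave function lies below a finite convex function on a finite-dimensional convex set, an affine function lies between them [16]. Hence there is a block-diagonal Hermitian $f$ with

$$
g(\rho)-c\le-\operatorname{tr}f\rho\le\Delta(\rho)\qquad(\rho\in\mathcal D).
$$

This $f$ is admissible. It suffices to show that every admissible $f$ satisfies $f\ge f_\sigma$ for some $\sigma\in\mathcal D^\circ$. We use induction on $d$, splitting off islands as in Refs. [3,4].

Let $\sigma_1$ minimize $C_f$, with minimum $R\ge0$. Let $P$ and $\Pi$ project onto the supports of $\sigma_1$ and $G\sigma_1$. We claim that

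$$
(\Pi\otimes\mathbb 1)V=VP. \tag{S1}
$$

By the definition of $\Pi$, the two sides agree on $PA$. If $P\ne\mathbb 1$, put

$$
\omega=P^\perp/\operatorname{tr}P^\perp,\qquad \alpha=\operatorname{tr}(\Pi^\perp G\omega),\qquad \sigma_\epsilon=(1-\epsilon)\sigma_1+\epsilon\omega.
$$

Pinching by $\{\Pi,\Pi^\perp\}$ cannot decrease entropy, so

$$
S(\sigma_\epsilon)=S(\sigma_1)+\epsilon\log\tfrac1\epsilon+O(\epsilon),\qquad
S(G\sigma_\epsilon)\le S(G\sigma_1)+\alpha\epsilon\log\tfrac1\epsilon+O(\epsilon).
$$

Minimality of $\sigma_1$ forces $\alpha=1$. This means $(\Pi\otimes\mathbb 1)VP^\perp=0$, which proves Eq. (S1). In particular $f_{\sigma_1}$, defined as in Eq. (3), is supported on $PA$.

Next take any block-diagonal matrix $T$, and consider the states $\rho_t\propto(\mathbb 1+tT)\sigma_1(\mathbb 1+tT)^\dagger$ for small real $t$. The eigenvalues of $\rho_t$ and $G\rho_t$ are nonnegative and can be chosen analytic in $t$. Those that vanish at $t=0$ are therefore $O(t^2)$ and do not contribute to the first derivative of the entropy. Thus

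$$
0=\frac{d}{dt}C_f(\rho_t)\Big|_{t=0}
=\operatorname{tr}\dot\rho_0(f-f_{\sigma_1})
=2\operatorname{Re}\operatorname{tr}\big[T\sigma_1(f-f_{\sigma_1}-R\mathbb 1)\big],
$$

where we used $\operatorname{tr}\sigma_1(f-f_{\sigma_1})=R$. All these operators are block diagonal and $T$ is arbitrary. Hence $P(f-f_{\sigma_1}-R\mathbb 1)=0$, that is,

$$
f=(f_{\sigma_1}+RP)\oplus f_2
$$

for an operator $f_2$ on $P^\perp A$.

If $P=\mathbb 1$ we are done, and this covers $d=1$. Otherwise $f_2$ is admissible for the restriction of $G$ to $P^\perp A$. By induction, $f_2\ge f_{\sigma_2}$ for some block-diagonal $\sigma_2$ with support $P^\perp A$. Put $\sigma=(\sigma_1+\sigma_2)/2$. By Eq. (S1) the states $G\sigma_1$ and $G\sigma_2$ are orthogonal, and $f_\sigma=f_{\sigma_1}\oplus f_{\sigma_2}\le f$. ∎

*Proof of Theorem 1.* Since $\Delta$ is convex, each $C_f$ is maximized at a pure state, and refining an ensemble into pure states cannot decrease $L$. Apply Carathéodory's theorem to the compact set of pairs $(\psi,\Delta(\psi))$ with $\psi\in\mathcal D$ pure. It shows that $L^*=\sup L$ is attained by a finite pure ensemble.

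Let $g(\tau)$ be the supremum of $\sum_i\pi_i\Delta(\rho_i)$ over ensembles with mean $\tau$. It is concave, and $\Delta\le g\le\Delta+L^*$. Lemma 1 gives $\sigma\in\mathcal D^\circ$ with

$$
\mathrm{MMC}(\rho,\sigma)\le g(\rho)+\operatorname{tr}f_\sigma\rho\le L^*\qquad(\rho\in\mathcal D).
$$

By Eq. (6), no admissible $f$ has a smaller worst case. ∎

## SII. Two bounds on entanglement

For a pure input $\psi$, the quantity $\Delta(\psi)$ is the entanglement of $V\psi$ between $B$ and $E$. The next lemma compares entanglement with one observable. Part (b) is a second-moment form of the random-measurement argument of Ref. [9]. Related formulas for random states appear in Refs. [11,12].

**Lemma 2.** *Let $\beta,\eta$ be full-rank states on finite-dimensional systems $B,E$. Define the commuting observables $K_B=-\log\beta\otimes\mathbb 1$ and $K_E=-\mathbb 1\otimes\log\eta$, and let $M=\min(K_B,K_E)$.*

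*(a) Every pure state $\psi$ on $BE$ satisfies*

$$
S(\psi_B)\le\langle M\rangle_\psi+\log[2(1+\log d_B)].
$$

*(b) Suppose that $(K_B,K_E)$ has at most $N$ joint eigenspaces, and that a state $\tau$ on $BE$ obeys $\tau_B\le\kappa\beta$ and $\tau_E\le\kappa\eta$. Then $\tau$ is the mean of a finite pure ensemble with*

$$
\mathbb E\,S(\psi_B)\ge\langle M\rangle_\tau-\log(2\kappa N).
$$

*Proof.* (a) The projectors $P_s=\{-\log\beta\le s\}$ and $P'_s=\{-\log\eta\le s\}$ have rank at most $e^s$, and

$$
\{M\le s\}=P_s\otimes\mathbb 1+P_s^\perp\otimes P'_s.
$$

So the vector $\{M\le s\}\psi$ has Schmidt rank at most $2e^s$.

Let $J\in\{1,\dots,d_B\}$ be distributed according to the eigenvalues of $\psi_B$ in decreasing order. The best approximation of given Schmidt rank is the truncated Schmidt decomposition. Hence

$$
\Pr[J>2e^s]\le\|\psi-\{M\le s\}\psi\|^2=\langle\{M>s\}\rangle_\psi
$$

for all real $s$, which implies $\mathbb E\log(J/2)\le\langle M\rangle_\psi$. Comparing the law of $J$ with the distribution proportional to $1/j$ gives $S(\psi_B)\le\mathbb E\log J+\log(1+\log d_B)$.

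(b) Diagonalize $\tau=\sum_jt_j|j\rangle\langle j|$. Let $|\psi\rangle=\sum_j\sqrt{t_j}\,z_j|j\rangle$, where the $z_j$ are independent uniform cube roots of unity. With $\mathbb F$ the swap of two copies of $BE$,

$$
\mathbb E\,\psi=\tau,\qquad
\mathbb E\,\psi^{\otimes2}=\tau^{\otimes2}(\mathbb 1+\mathbb F)-\sum_jt_j^2\,|j\rangle\langle j|^{\otimes2}. \tag{S2}
$$

Let $\Pi_{ab}=P_a\otimes P'_b$ now denote the projector onto $K_B=a$, $K_E=b$. Put

$$
r_{ab}=\operatorname{tr}\Pi_{ab}\psi,\qquad
y_{ab}=\operatorname{tr}\big[(\Pi_{ab}\psi\Pi_{ab})_B^2\big],\qquad
\tau^{ab}=\Pi_{ab}\tau\Pi_{ab}.
$$

By concavity of entropy, measuring $K_E$ and then $K_B$ cannot increase the average entanglement. Moreover $S(\omega)\ge-\log\operatorname{tr}\omega^2$ for any state $\omega$. Therefore

$$
S(\psi_B)\ge\sum_{a,b}r_{ab}\log\frac{r_{ab}^2}{y_{ab}}\ge\sum_{a,b}r_{ab}\log\frac{r_{ab}}{y_{ab}}-\log N. \tag{S3}
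$$

We have $\tau^{ab}_B\le P_a\tau_BP_a\le\kappa e^{-a}\mathbb 1$, and likewise $\tau^{ab}_E\le\kappa e^{-b}\mathbb 1$. The last sum in Eq. (S2) contributes nonpositively to $\mathbb E\,y_{ab}$, so

$$
\mathbb E\,y_{ab}\le\operatorname{tr}(\tau^{ab}_B)^2+\operatorname{tr}(\tau^{ab}_E)^2\le2\kappa e^{-\min(a,b)}\operatorname{tr}\tau^{ab}.
$$

Also $\mathbb E\,r_{ab}=\operatorname{tr}\tau^{ab}$. Averaging Eq. (S3) and using joint convexity of $r\log(r/y)$ proves the claim. ∎

## SIII. Many gates

This section proves Eq. (10) and Theorem 2. For $0\le\lambda\le1$ put

$$
g_\lambda(\rho)=(1-\lambda)S(B|X)+\lambda S(E|X).
$$

Conditional entropy is concave, so $g_\lambda$ and $h_\lambda=g_\lambda-\Delta$ are concave in $\rho$. They are also continuous, and affine in $\lambda$. The objective of Eq. (9) is $\min_\lambda h_\lambda$, so the minimax theorem gives Eq. (10).

*Upper bound.* Fix $\lambda$ and channels $G_1,\dots,G_n$. Applying Lemma 1 to the function $g_\lambda$ of each channel gives priors $\sigma_i$ with

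$$
g_\lambda(\rho)+\operatorname{tr}f_{\sigma_i}\rho\le\Gamma_{G_i}(\lambda).
$$

A pure input $\psi$ of the composite system lies in one sector, and so does each of its marginals $\psi^i$. Its outputs on $B_1\cdots B_n$ and $E_1\cdots E_n$ have equal entropy. Subadditivity gives

$$
S(\psi_B)=(1-\lambda)S(\psi_B)+\lambda S(\psi_E)\le\sum_ig_\lambda(\psi^i).
$$

The flow operator of $\bigotimes_i\sigma_i$ is $\sum_if_{\sigma_i}$, and a worst-case input can be taken pure. Hence

$$
F_{G_1\otimes\cdots\otimes G_n}(\sigma_1\otimes\cdots\otimes\sigma_n)\le\sum_i\Gamma_{G_i}(\lambda). \tag{S4}
$$

For identical channels and a minimizing $\lambda$, this is the upper bound in Eq. (11).

*Lower bound.* Let $\rho=\bigoplus_xp_x\rho_x$ attain Eq. (9), and draw $x_1,\dots,x_n$ independently from $p$. Apply Lemma 2(b) to $\bigotimes_iV\rho_{x_i}V^\dagger$, taking $\beta,\eta$ to be its marginals restricted to their supports. Then $\kappa=1$, and counting types gives $N\le(n+1)^{d(d_B+d_E)}$.

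The resulting pure states lie in the image of the sector $(x_1,\dots,x_n)$ under $V^{\otimes n}$. Together they define an input ensemble with mean $\rho^{\otimes n}$.

With the labels $x_i$ included in the randomness, the pair $(K_B,K_E)$ is a sum of $n$ i.i.d. finite-valued pairs with mean $(S(B|X),S(E|X))$. Each coordinate has standard deviation $O(\sqrt n)$. Theorem 1 now gives

$$
F_n\ge n\min\{S(B|X),S(E|X)\}-n\Delta(\rho)-O(\sqrt n)=nF_G^\infty-O(\sqrt n).
$$

*The factor of two.* The quantity $L$ is additive on product ensembles, which gives the first inequality in Eq. (12).

For the second we use Ref. [10, Definition 1 and Theorem 4]. In equivalent form, it states that every state on $BE$ has a pure-state decomposition with average entanglement at least $\frac12[S(B)+S(E)-S(BE)]$. Applying this to each $V\rho_xV^\dagger$, for any $\rho\in\mathcal D$, gives an ensemble with

$$
\begin{aligned}
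2L&\ge S(B|X)+S(E|X)-S(A|X)-2\Delta(\rho)\\
&=h_1(\rho)+\Big[\sum_xp_x\Delta(\rho_x)-\Delta(\rho)\Big]\ge h_1(\rho).
\end{aligned}
$$

Thus $\Gamma_G(1)\le2F_G^*$, and Eq. (S4) with $\lambda=1$ completes Eq. (12). Letting $p\to0$ in Eq. (7) shows that the constant is optimal. ∎

## SIV. The square-root correction

We now prove Theorem 3. There is one sector, so $h_\mu=S-\mu I_c$. Write $F=F_G^\infty$ and $\Gamma=\Gamma_G$. Restrict $B$ and $E$ to the supports of the marginals of $VV^\dagger$, so that full-rank inputs have full-rank outputs.

For a full-rank state $\rho$, define

$$
Z=\mathbb 1\otimes\log\rho_E-\log\rho_B\otimes\mathbb 1,\qquad
\bar Z=V^\dagger ZV,\qquad
\Omega=V^\dagger Z^2V-\bar Z^2\ge0.
$$

Let $Z_n,\bar Z_n,\Omega_n$ be their sums over $n$ gates. In Lemma 2 we take $\beta=\rho_B^{\otimes n}$ and $\eta=\rho_E^{\otimes n}$. Then $M=K_B-(Z_n)_+$ and $N\le(n+1)^{d_B+d_E}$.

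Since $S(\tau_B)\le\langle K_B\rangle_\tau$, Lemma 2(b) and Theorem 1 show that every input $\tau\le\kappa\rho^{\otimes n}$ gives

$$
F_n\ge S(\tau)-\langle(Z_n)_+\rangle_\tau-\log\kappa-O(\log n). \tag{S5}
$$

The implied constant does not depend on $\rho$ or $\tau$.

### A. The single-gate optimizers

For $0\le\mu<1$, the function $h_\mu=(1-\mu)S+\mu h_1$ is strictly concave. Its maximizer $\rho_\mu$ is unique, and therefore continuous in $\mu$.

This maximizer has full rank. Otherwise, mixing in weight $\epsilon$ from its kernel would increase $S$ by $\epsilon\log(1/\epsilon)+O(\epsilon)$, while the concave function $h_1$ would decrease by at most $O(\epsilon)$. Stationarity therefore gives

$$
-\log\rho_\mu-\mu\bar Z=\Gamma(\mu)\mathbb 1, \tag{S6}
$$

with $\bar Z$ evaluated at $\rho_\mu$. The constant is identified by taking the mean in $\rho_\mu$.

Put $c(\mu)=I_c(\rho_\mu)$. The function $\Gamma$ is convex, and

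$$
\Gamma(\nu)\ge h_\nu(\rho_\mu)=\Gamma(\mu)-(\nu-\mu)c(\mu). \tag{S7}
$$

So $-c(\mu)$ is a subgradient of $\Gamma$, and $c$ is continuous and nonincreasing on $[0,1)$.

If $\Gamma$ has a unique minimizer $\lambda$, Eq. (S7) gives $c(\mu)>0$ for $\mu<\lambda$ and $c(\mu)<0$ for $\mu>\lambda$.

Otherwise the minimizers form an interval. In its interior, Eq. (S7) forces $c=0$ and then shows that $\rho_\mu$ does not depend on $\mu$. Comparing Eq. (S6) at two interior points gives $\bar Z=0$ and $\rho_\mu=\mathbb 1/d$. This state is then stationary for every $h_\nu$, so $\Gamma\equiv\log d$. This proves the dichotomy stated before Theorem 3.

### B. Lower bound for $0<\lambda<1$

Define

$$
\ell(z)=z_+-\lambda z\ge\min(\lambda,1-\lambda)|z|.
$$

Let $\xi$ be standard normal. For $s>0$ we have $\mathbb E(a+s\xi)_+=a\Phi(a/s)+s\varphi(a/s)$. It follows that

$$
\min_{a\in\mathbb R}\mathbb E\,\ell(a+\sqrt v\,\xi)=\sqrt v\,\varphi(\Phi^{-1}(\lambda)), \tag{S8}
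$$

with minimizer $a=\sqrt v\,\Phi^{-1}(\lambda)$. This also holds for $v=0$. Fix this value of $a$.

By part A, for large $n$ there are $\mu_n\to\lambda$ with $c(\mu_n)=a/\sqrt n$. If $\Gamma$ is constant, then $a=0$ and we take $\mu_n=1/2$. Write $\rho=\rho_{\mu_n}=\sum_jp_j|j\rangle\langle j|$. Since $\rho\to\sigma=\rho_\lambda$, the $p_j$ stay bounded away from zero and $Z$ stays bounded.

Choose integers $n_j$ summing to $n$ with $|n_j-np_j|\le1$. Let $\tau$ be the uniform mixture of the basis strings that contain each $j$ exactly $n_j$ times. Stirling's formula gives

$$
S(\tau)=nS(\rho)+O(\log n),\qquad \tau\le n^{O(1)}\rho^{\otimes n}.
$$

On each such string, $Z_n$ is a sum of independent, uniformly bounded random variables. By Eq. (S6), each $|j\rangle$ is an eigenvector of $\bar Z$. The mean and variance of $Z_n$ are therefore

$$
\sum_jn_j\langle j|\bar Z|j\rangle=a\sqrt n+O(1),\qquad
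\sum_jn_j\langle j|\Omega|j\rangle=nv+o(n).
$$

So $Z_n/\sqrt n$ converges in law to $a+\sqrt v\,\xi$, by the Lindeberg theorem if $v>0$ and by Chebyshev's inequality if $v=0$. Its second moments are bounded, so the means of the positive parts also converge.

Finally,

$$
nS(\rho)=n\Gamma(\mu_n)+\mu_na\sqrt n\ge nF+\lambda a\sqrt n-o(\sqrt n).
$$

Substituting in Eq. (S5) gives

$$
F_n\ge nF-\sqrt n\,\mathbb E\,\ell(a+\sqrt v\,\xi)-o(\sqrt n).
$$

By Eq. (S8), this is the lower bound in Eq. (14).

### C. Upper bound for $0<\lambda<1$

Evaluate $Z,\bar Z,\Omega$ at $\sigma=\rho_\lambda$, and put $K_A=-\log\sigma^{\otimes n}$. By Eq. (S6), $K_A=nF\,\mathbb 1+\lambda\bar Z_n$. For every pure input $\psi$, Lemma 2(a) gives

$$
\mathrm{MMC}(\psi,\sigma^{\otimes n})=S(\psi_B)+\langle K_A\rangle_\psi-\langle K_B\rangle_\psi
\le nF-\langle\ell(Z_n)\rangle_\psi+O(\log n).
$$

Let $\tau=\tau_n$ be the mean of an optimal pure ensemble for $G^{\otimes n}$. Equation (6) yields

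$$
F_n\le nF-\langle\ell(Z_n)\rangle_\tau+O(\log n). \tag{S9}
$$

It remains to show that $Z_n$ contains Gaussian noise of variance $nv$, although $\tau$ may be entangled.

*Step 1: $\Omega_n/n$ concentrates at $v$.* By concavity, the average of $S(\psi_B)=S(\psi_E)$ over the ensemble is at most $(1-\lambda)S(\tau_B)+\lambda S(\tau_E)$. Hence

$$
\begin{aligned}
F_n&\le S(\tau)-\lambda S(\tau_B)+\lambda S(\tau_E)\\
&=nF-D(\tau\|\sigma^{\otimes n})+\lambda D(\tau_B\|\sigma_B^{\otimes n})-\lambda D(\tau_E\|\sigma_E^{\otimes n})\\
&\le nF-(1-\lambda)D(\tau\|\sigma^{\otimes n}),
\end{aligned}
$$

where the last step uses data processing. Theorem 2 now implies $D(\tau\|\sigma^{\otimes n})=O(\sqrt n)$.

Fix $\epsilon>0$ and put $\Pi=\{|\Omega_n/n-v|>\epsilon\}$. Hoeffding's inequality gives $\operatorname{tr}\sigma^{\otimes n}\Pi\le2e^{-bn}$ for some $b>0$. Data processing under the measurement $\{\Pi,\Pi^\perp\}$ gives

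$$
(bn-\log2)\operatorname{tr}\tau\Pi\le D(\tau\|\sigma^{\otimes n})+\log2.
$$

Thus $\operatorname{tr}\tau\Pi\to0$.

*Step 2: the characteristic function factorizes.* A Taylor expansion gives

$$
V^\dagger e^{isZ}V=e^{is\bar Z}e^{-s^2\Omega/2}+O(|s|^3).
$$

Both displayed operators are contractions. For fixed $t$ and $s=t/\sqrt n$, their $n$th tensor powers therefore differ by $O(n^{-1/2})$ in operator norm.

For a unitary $U$ and a Hermitian $Y$, Cauchy–Schwarz gives $|\operatorname{tr}\tau UY|\le(\operatorname{tr}\tau Y^2)^{1/2}$. Apply this with $Y=e^{-t^2\Omega_n/(2n)}-e^{-t^2v/2}\mathbb 1$, for which $\operatorname{tr}\tau Y^2\to0$ by Step 1. We obtain

$$
\big\langle e^{itZ_n/\sqrt n}\big\rangle_\tau=e^{-vt^2/2}\,\big\langle e^{it\bar Z_n/\sqrt n}\big\rangle_\tau+o(1). \tag{S10}
$$

*Step 3: passing to the limit.* By Eq. (S9) and Theorem 2, the sequence $\langle\ell(Z_n/\sqrt n)\rangle_\tau$ is bounded. The laws of $Z_n/\sqrt n$ are therefore tight. Choose a subsequence along which $\langle\ell(Z_n/\sqrt n)\rangle_\tau$ tends to its lower limit and the laws converge to that of a random variable $\zeta$.

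By Eq. (S10), the characteristic functions of $\bar Z_n/\sqrt n$ converge pointwise to the continuous function $e^{vt^2/2}\,\mathbb Ee^{it\zeta}$. Lévy's continuity theorem shows that this is the characteristic function of some random variable $\zeta'$. So $\zeta$ has the law of $\zeta'+\sqrt v\,\xi$, with $\xi$ independent of $\zeta'$.

Since $\ell$ is continuous and nonnegative,

$$
\liminf_n\langle\ell(Z_n/\sqrt n)\rangle_\tau\ge\mathbb E\,\ell(\zeta'+\sqrt v\,\xi)\ge\sqrt v\,\varphi(\Phi^{-1}(\lambda)).
$$

The last step conditions on $\zeta'$ and uses Eq. (S8). Together with Eq. (S9), this proves Eq. (14).

### D. The endpoints

Let $\lambda\in\{0,1\}$. Theorem 2 gives $F_n\le nF$, so only a lower bound is needed. Apply Eq. (S5) with $\rho=\rho_\mu$ and $\tau=\rho_\mu^{\otimes n}$, where $0<\mu<1$.

Here $Z_n$ has mean $m=nc(\mu)\ne0$. Its variance is at most $nv_0$ for a constant $v_0$ independent of $\mu$, because $\operatorname{tr}\omega\log^2\omega$ is bounded in fixed dimension. Hence

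$$
\langle(Z_n)_+\rangle_\tau\le\tfrac12\big(m+\sqrt{m^2+nv_0}\big)\le m_++\frac{nv_0}{4|m|}.
$$

The sign of $c$ found in part A gives $S(\rho_\mu)-c(\mu)_+=\Gamma(\mu)-|\mu-\lambda|\,|c(\mu)|$. Since $\Gamma(\mu)\ge F$,

$$
nF-F_n\le n|\mu-\lambda|\,|c(\mu)|+\frac{v_0}{4|c(\mu)|}+O(\log n). \tag{S11}
$$

As $\mu\to\lambda$, the quantity $|c(\mu)|$ decreases to a limit. If the limit is positive, letting $\mu\to\lambda$ in Eq. (S11) gives $nF-F_n=O(\log n)$.

If the limit is zero, fix $a>0$ and choose $\mu_n\to\lambda$ with $|c(\mu_n)|=a/\sqrt n$. Then $\limsup_n(nF-F_n)/\sqrt n\le v_0/(4a)$. Letting $a\to\infty$ finishes the proof. ∎

## SV. Devices that attain the minimax rate

This section proves Theorem 4. We may assume $d\ge2$. We use the continuity bound of Ref. [17, Theorem 9.1]: if two states on $(\mathbb C^d)^{\otimes n}$ satisfy $\|\omega-\omega'\|_{W_1}=n\delta$, then

$$
|S(\omega)-S(\omega')|\le n\big[H_2(\delta)+\delta\log(d^2-1)\big], \tag{S12}
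$$

where $H_2$ is the binary entropy.

For single-site channels $G',G''$ and Hermitian $Y$, changing one tensor factor at a time gives

$$
\|(G'^{\otimes n}-G''^{\otimes n})Y\|_{W_1}\le\tfrac n2\|G'-G''\|_\diamond\|Y\|_1. \tag{S13}
$$

Taking the identity and a reset channel shows that $\|Y\|_{W_1}\le n\|Y\|_1$ for traceless $Y$.

### A. Lower bound

Let $\{\pi_i,\psi_i\}$ be an optimal pure ensemble for $G^{\otimes n}$, with mean $\tau$. Heat is linear in the input and $\Sigma\ge0$, so

$$
\max_\rho\Sigma(\rho)\ge\sum_i\pi_i\Sigma(\psi_i)-\Sigma(\tau)=\sum_i\pi_iS(\tilde G\psi_i)-S(\tilde G\tau)+S(\tau).
$$

If $\delta_n\to0$, Eq. (S12) shows that the right side is $F_n+o(n)$. By Theorem 2 this equals $nF_G^\infty+o(n)$.

### B. A bath that absorbs a prescribed heat

The next lemma is a variable-heat analogue of the cost $\log\|G(\mathbb 1)\|$ found in Ref. [18]. Its random near-isometry is of the kind studied in Ref. [19].

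**Lemma 3.** *Let $\{\mathcal T_k\}$ be $N$ completely positive maps on a finite-dimensional system whose sum $\mathcal T$ is a channel. Suppose that $\mathcal T_k(\mathbb 1)\le e^{q_k}\mathbb 1$ with $|q_k|\le q$. For $0<\epsilon<1/2$ there is a device such that, for every state $\rho$,*

$$
\|\tilde G\rho-\mathcal T\rho\|_1\le4\epsilon,\qquad
Q(\rho)\le\sum_kq_k\operatorname{tr}\mathcal T_k\rho+O\big(\log(N/\epsilon)+\epsilon q\big).
$$

*The implied constant is universal.*

*Proof.* Choose an integer $d_*\ge e^q$ and put $d_k=\lceil d_*e^{q_k}/\epsilon^2\rceil$. Let the bath space be $\mathcal R_*\oplus\bigoplus_k\mathcal R_k$, with these dimensions. Let $\gamma$ be uniform on each summand, with weight $1-\epsilon$ on $\mathcal R_*$ and $\epsilon/N$ on each $\mathcal R_k$.

Then $\gamma$ is the Gibbs state of the Hamiltonian with energy $0$ on $\mathcal R_*$ and energy

$$
u_k=\log\frac{d_k}{d_*}+\log\frac{N(1-\epsilon)}{\epsilon}=q_k+O(\log(N/\epsilon))
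$$

on $\mathcal R_k$.

Choose finitely many Kraus operators $T_{kj}$ for each $\mathcal T_k$. Let $J_{kj}:\mathcal R_*\to\mathcal R_k$ be matrices whose entries are independent uniform cube roots of unity divided by $\sqrt{d_k}$. Put $Y=\sum_{k,j}T_{kj}\otimes J_{kj}$.

Write $Y=\sum_az_aY_a$, where $a$ runs over the independent phases $z_a$. Then

$$
\sum_aY_a^\dagger Y_a=\mathbb 1,\qquad
\sum_aY_aY_a^\dagger=\sum_k\mathcal T_k(\mathbb 1)\otimes\frac{d_*}{d_k}\mathbb 1_k\le\epsilon^2\mathbb 1.
$$

Pairing the phases gives $\mathbb E\,Y^\dagger Y=\mathbb 1$ and

$$
\mathbb E(Y^\dagger Y)^2=\mathbb 1+\sum_{a,b}Y_a^\dagger Y_bY_b^\dagger Y_a-\sum_a(Y_a^\dagger Y_a)^2\le(1+\epsilon^2)\mathbb 1.
$$

Consequently $\mathbb E(|Y|-\mathbb 1)^2\le\mathbb E(Y^\dagger Y-\mathbb 1)^2\le\epsilon^2\mathbb 1$.

Write $Y=U|Y|$, extending the polar factor to a unitary $U$ on the system and the whole bath. For $\varrho=\rho\otimes\mathbb 1_*/d_*$ we have

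$$
\mathbb E\|(Y-U)\sqrt\varrho\|_2^2\le\epsilon^2,\qquad \mathbb E\|Y\sqrt\varrho\|_2^2=1.
$$

Cauchy–Schwarz gives $\mathbb E\|Y\varrho Y^\dagger-U\varrho U^\dagger\|_1\le2\epsilon$. Also $\|\varrho-\rho\otimes\gamma\|_1=2\epsilon$. So $\mathbb E\,U(\rho\otimes\gamma)U^\dagger$ is within $4\epsilon$, in trace norm, of

$$
\mathbb E\,Y\varrho Y^\dagger=\sum_k\mathcal T_k\rho\otimes\mathbb 1_k/d_k.
$$

The average is over finitely many equally likely phase choices. To realize it with one unitary, add to the bath a maximally mixed register of zero energy that controls $U$.

The bound on $\tilde G$ follows. The initial mean bath energy has absolute value at most $\epsilon\max_k|u_k|$, so

$$
Q(\rho)\le\sum_ku_k\operatorname{tr}\mathcal T_k\rho+5\epsilon\max_k|u_k|.
$$

This gives the bound on the heat. ∎

### C. The construction

Let $\sigma$ be the prior of Theorem 2(a). Let $K_A$ and $K_B$ be the sums of $-\log\sigma$ and $-\log\sigma_B$ over the $n$ gates. Since logarithms are taken on supports,

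$$
G^{\otimes n}(e^{-K_A})=\sigma_B^{\otimes n}\le e^{-K_B}. \tag{S14}
$$

We measure $K_A$ before the gates and $K_B$ after them, using coarse collective measurements as in Ref. [20]. Put $w=\sqrt n$. Let $m(u)=w^{-1/2}\cos(\pi u/2w)$ for $|u|\le w$, and $m(u)=0$ otherwise, so that $\int m^2=1$. For real outcomes $a,b$ define

$$
\mathcal T_{a,b}\,\rho=m(b-K_B)\;G^{\otimes n}\big[m(a-K_A)\,\rho\,m(a-K_A)\big]\;m(b-K_B).
$$

Let $\mathcal T_k$ be the integral of $\mathcal T_{a,b}$ over the region $\lceil a-b\rceil=k$. Only indices with $|k|=O(n)$ occur, and $\mathcal T=\sum_k\mathcal T_k$ is a channel.

*Hypothesis of Lemma 3.* For any Hermitian $K$,

$$
\int e^{\pm a}m(a-K)^2\,da\le e^we^{\pm K}.
$$

Using this twice, together with Eq. (S14), gives

$$
\iint e^{b-a}\,\mathcal T_{a,b}(\mathbb 1)\,da\,db\le e^{2w}\mathbb 1.
$$

Hence $\mathcal T_k(\mathbb 1)\le e^{q_k}\mathbb 1$ with $q_k=k+2w$. Take the device of Lemma 3 with $\epsilon=1/n$.

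*Accuracy.* Let $\hat m$ be the unitary Fourier transform of $m$. Plancherel's theorem gives

$$
\int m(a-K)\,\rho\,m(a-K)\,da=\int|\hat m(t)|^2e^{itK}\rho\,e^{-itK}dt,\qquad
\int t^2|\hat m(t)|^2dt=\int m'^2=\frac{\pi^2}{4n}.
$$

Therefore $\mathcal T=\mathbb E\,G_{s,t}^{\otimes n}$, where $s,t$ are independent with density $|\hat m|^2$. Here $G_{s,t}$ is $G$ preceded by the unitary $e^{-it\log\sigma}$ and followed by $e^{-is\log\sigma_B}$. Thus

$$
\mathbb E\|G_{s,t}-G\|_\diamond=O(\mathbb E|s|+\mathbb E|t|)=O(n^{-1/2}). \tag{S15}
$$

By Eq. (S13), $\|\mathcal T\rho-G^{\otimes n}\rho\|_{W_1}=O(\sqrt n)$. Also $\|\tilde G\rho-\mathcal T\rho\|_{W_1}\le4$. Hence $\delta_n=O(n^{-1/2})$.

*Heat.* Since $m^2$ is even, the mean of $a$ is $\operatorname{tr}K_A\rho$ and the mean of $b$ is $\operatorname{tr}K_B\mathcal T\rho$. The observable $K_B$ is a sum of $n$ bounded single-site terms. By Eq. (S15), the mean of $b$ is therefore $\operatorname{tr}K_BG^{\otimes n}\rho+O(\sqrt n)$.

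Since $q_k\le a-b+1+2w$, Lemma 3 gives

$$
Q(\rho)\le\operatorname{tr}f_{\sigma^{\otimes n}}\rho+O(\sqrt n)
$$

uniformly in $\rho$. Finally, Eq. (S12) gives $S(\tilde G\rho)\le S(G^{\otimes n}\rho)+O(\sqrt n\log n)$. For every block-diagonal input, it follows that

$$
\Sigma(\rho)\le\mathrm{MMC}(\rho,\sigma^{\otimes n})+O(\sqrt n\log n)\le nF_G^\infty+O(\sqrt n\log n).
$$

This proves Eq. (16). ∎
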